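\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Flocking of Multiple Dynamic Agents without Weight Balance: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- We study $N\ge3$ point masses in $\R^n$. Every pair interacts through an attractive/repulsive potential that is unbounded at zero and at infinity, and velocities are aligned along a fixed weighted directed graph with Laplacian $L$. Shi, Wang and Chu proved flocking for weakly connected, weight balanced graphs. We prove that flocking holds for all masses, potentials and initial states if and only if the graph is weakly connected and all proper principal minors of $L+L^T$ are nonnegative. For prescribed masses we give a spectral condition that is necessary and sufficient for flocking with all $C^2$ potentials having countably many equilibrium shapes, and also for time-averaged flocking with all $C^2$ potentials. If the least eigenvalue in this condition is positive and the potentials are analytic, the formation converges and we identify the final velocity. If it is negative and $n\ge2$, suitable convex potentials make the group disperse exponentially from an open set of initial states. Finally, one can choose a constant gain on the potential force of each agent so that flocking holds for all potentials if and only if the graph is rooted.

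\textbf{Keywords}---Flocking, multi-agent systems, unbalanced directed graphs, artificial potentials, collision avoidance, instability.

\section{Introduction}

Separation, cohesion and velocity matching are the three ingredients of Reynolds's model of a flock \cite{Reynolds}. In control theory the first two are commonly produced by a pair potential and the third by a consensus term. Tanner \textit{et al.} \cite{Tanner1,Tanner2} and Olfati-Saber \cite{Olfati} analyzed such laws on undirected graphs. Shi, Wang and Chu \cite{SWC} allowed unequal masses and one-way sensing of velocities. Their main theorem gives velocity alignment and collision avoidance for all masses, potentials and initial states, provided that the position graph is complete and the velocity graph is weakly connected and weight balanced. Weight balance consists of $N-1$ equalities, so an arbitrarily small error in a single weight destroys it.

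Later work on directed graphs has mostly concerned other laws. A virtual leader was added in \cite{SWC2}. For Cucker--Smale models, which have no potential force, flocking has been proved on general, switching and intermittently active directed graphs \cite{Cotil,CD,CCP}. Somarakis \textit{et al.} \cite{Somarakis} obtained collision avoidance with asymmetric weights from a velocity-dependent repulsion, under a condition on the initial state. Jung \textit{et al.} \cite{Jung} used singular weights to exclude collisions between interacting agents on several classes of directed graphs. A basic tool for Cucker--Smale models is the decrease of the velocity diameter, which potential forces destroy. Tadmor \cite{Tadmor} describes the long time behavior of models with all three forces as mostly open. To our knowledge, no necessary and sufficient condition on the weights has been given for the law of \cite{SWC}.

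In this paper we give one. Weight balance is equivalent to the nonnegativity of all principal minors of $L+L^T$. Theorem 1 shows that the exact condition for flocking with all masses and potentials is obtained by keeping weak connectivity and dropping one of these minors, the determinant. It holds in a whole neighborhood of each weight matrix covered by \cite{SWC}. Theorem 2 answers the same question for prescribed masses. It includes a borderline case in which energy dissipation alone does not give alignment. There we prove flocking in time average for all $C^2$ potentials, and ordinary flocking for those with countably many equilibrium shapes. Theorems 3 and 4 describe convergence and dispersal on the two sides of the threshold. Theorem 5 extends flocking to every rooted graph by means of constant gains.

Several ideas are borrowed. The energy relative to the center of mass is used in \cite{SWC} for balanced graphs. For unit masses, the number $\mu_1$ below is Wu's algebraic connectivity of a directed graph \cite{Wu}. The principle that stability against a large class of passive couplings forces a semidefiniteness condition is known for linear systems, see Colgate and Hogan \cite{CH} and, for a matrix analogue, Carlson and Schneider \cite{CS}. Other standard techniques are credited where they are used.

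Section 2 sets up the model. Section 3 contains the theorems and their proofs, Section 4 gives exact examples, and Section 5 concludes. The facts needed about directed graphs are collected in the Appendix.

\section{Problem Formulation}

Fix $N\ge3$ and $n\ge1$. Agent $i$ has mass $m_i>0$, position $x^i\in\R^n$ and velocity $v^i\in\R^n$. Write $x^{ij}=x^i-x^j$ and $r_{ij}=\|x^{ij}\|$. The closed-loop system of \cite{SWC} is
\begin{equation}\label{sys}
\dot x^i=v^i,\qquad
m_i\dot v^i=-\sum_{j}w_{ij}(v^i-v^j)-\nabla_{x^i}V^i,\qquad
V^i=\sum_{j\ne i}V^{ij}(r_{ij}),
\end{equation}
where $w_{ij}\ge0$ and $w_{ii}=0$. A linear drag that is cancelled by the controller, as in \cite{SWC}, leads to the same equations. By a solution we mean a maximal forward solution with distinct initial positions.

The velocity graph $\mathcal D$ has an arc from $i$ to $j$ when $w_{ij}>0$. It is \textit{rooted} if some vertex can be reached from every vertex along a directed path. Its Laplacian is given by $(L\xi)_i=\sum_jw_{ij}(\xi_i-\xi_j)$. The imbalance of vertex $i$ is $\delta_i=\sum_j(w_{ij}-w_{ji})$, so that $\delta=L^T\one$, and $W=[w_{ij}]$ is \textit{balanced} if $\delta=0$.

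\head{Definition 1} (Potentials) The potentials $V^{ij}=V^{ji}$ are \textit{admissible} if each is a nonnegative $C^1$ function on $(0,\infty)$, tends to infinity at $0$ and at $\infty$, and has a unique minimum point. Put $U=\sum_{i<j}V^{ij}(r_{ij})$. Admissible potentials are \textit{regular} if they are $C^2$ and the critical points of $U$ form at most countably many congruence classes.

\head{Definition 2} (Flocking) A solution is \textit{cohesive} if it exists for all $t\ge0$ and all $r_{ij}(t)$ stay in a compact subset of $(0,\infty)$. A cohesive solution \textit{flocks} if $v^i-v^j\to0$ and $\nabla_{x^i}V^i\to0$ for all $i,j$. It \textit{flocks in the mean} if
\begin{equation}\label{mean}
\frac1T\int_0^T\sum_{i<j}\|v^i-v^j\|^2\,dt\longrightarrow0\qquad(T\to\infty).
\end{equation}

\head{Remark 1} Theorem 1 of \cite{SWC} is worded as saying that the final configuration minimizes every $V^i$. Its proof yields $\nabla_{x^i}V^i\to0$, and this is what we require. Literal minimization can fail even for symmetric weights. Three agents in the plane with a common potential, whose initial positions and velocities lie along one line, stay on that line, whereas the minimizer is an equilateral triangle.

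\section{Main Results}

Without weight balance the center of mass $x^*$ accelerates, but the motion relative to it still obeys a closed system. Let $\bar m=\sum_im_i$, $M=\mathrm{diag}(m_1,\dots,m_N)$, and
\[
H=\Big\{\xi\in\R^N:\sum_im_i\xi_i=0\Big\},\qquad
\ip{\xi}{\eta}=\sum_im_i\xi_i\eta_i,\qquad|\xi|^2=\ip{\xi}{\xi}.
\]
Let $P$ be the projection onto $H$ along $\one$, and let $A=PM^{-1}L|_H$. Then $\ip{\eta}{A\xi}=\eta^TL\xi$ for $\xi,\eta\in H$. Denote the eigenvalues of $S=\frac12(A+A^*)$ by
\[
\mu_1\le\mu_2\le\dots\le\mu_{N-1}.
\]
The quadratic form of $S$ is the restriction to $H$ of
\begin{equation}\label{Q}
Q(\xi)=\xi^TL\xi=\frac12\sum_{i,j}w_{ij}(\xi_i-\xi_j)^2+\frac12\sum_i\delta_i\xi_i^2 .
\end{equation}

Put $v^*=\dot x^*$, $q^i=x^i-x^*$ and $p^i=v^i-v^*$. Then $q$ and $p$ belong to $H\otimes\R^n$, where $(\xi\otimes b)^i=\xi_ib$. The inner product and the operators on $H$ extend to this space coordinate by coordinate. The potential forces sum to zero, so the gradient of $U$ in $H\otimes\R^n$ has components $m_i^{-1}\nabla_{x^i}V^i$. Since $L\one=0$, system \eqref{sys} is equivalent to
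\begin{gather}
\dot q=p,\qquad\dot p=-Ap-\nabla U(q),\label{red}\\
\dot x^*=v^*,\qquad\bar m\,\dot v^*=-\sum_i\delta_ip^i.\label{cm}
\end{gather}
In particular, every solution of \eqref{red} comes from a solution of \eqref{sys}. The relative energy $J=\frac12|p|^2+U(q)$ satisfies
\begin{equation}\label{energy}
\dot J=-\ip{p}{Sp}.
\end{equation}
For admissible potentials, the sets $\{J\le c\}$ are compact and contain no collisions. Below, $K$ and $c$ denote positive constants that may change from line to line.

\head{Lemma 1}

(i) $\mathrm{tr}\,S\ge0$, and $A$ is invertible if and only if $\mathcal D$ is rooted.

(ii) The formula $(C\xi)_i=m_i^{-1}\sum_{j\ne i}k_{ij}(\xi_i-\xi_j)$ defines a linear bijection from the real arrays $k_{ij}=k_{ji}$, $i\ne j$, onto the self-adjoint operators $C$ on $H$. The identity corresponds to $k_{ij}=m_im_j/\bar m$.

\head{Proof} (i) In the splitting $\R^N=\R\one\oplus H$, the matrix $M^{-1}L$ is block triangular with diagonal blocks $0$ and $A$. Hence $\mathrm{tr}\,S=\mathrm{tr}\,M^{-1}L\ge0$. If $A\xi=0$, then $L\xi=\beta M\one$ for a scalar $\beta$. A largest entry of $\xi$ gives $\beta\ge0$ and a smallest entry gives $\beta\le0$. Thus $\ker A=H\cap\ker L$, and (G1) of the Appendix applies.

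(ii) We have $\ip{\eta}{C\xi}=\sum_{i<j}k_{ij}(\eta_i-\eta_j)(\xi_i-\xi_j)$. If this form vanishes on $H$, it vanishes on $\R^N$, so all $k_{ij}$ are zero. Both spaces have dimension $N(N-1)/2$. The last assertion follows by substitution.\done

\subsection{Original Control Law}

\subsubsection{Stability Analysis}

We first prove a sufficient condition and an obstruction for given masses. The sufficient condition allows the weights to vary in time.

\head{Proposition 1} Let the potentials be admissible, and let $W(t)$ be bounded and measurable with $\mu_1(t)\ge\mu>0$. Then every solution flocks.

\head{Proof} By \eqref{energy}, $\dot J\le-\mu|p|^2$. The solution of \eqref{red} stays in a compact set without collisions, so it is cohesive, and $\int_0^\infty|p|^2dt<\infty$. Since $\dot p$ is bounded, $p\to0$. Therefore
\[
\int_t^{t+1}\nabla U(q(s))\,ds=p(t)-p(t+1)-\int_t^{t+1}Ap\,ds\longrightarrow0 .
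\]
The oscillation of $q$ on $[t,t+1]$ tends to zero, and $\nabla U$ is uniformly continuous on the compact set. Hence $\nabla U(q(t))\to0$.\done

From now on $W$ is constant. The following condition will turn out to be exact for given masses.

\head{Dissipation Condition} $\mathcal D$ is rooted, $\mu_1\ge0$, and $\mu_2>0$.

\medskip
The next lemma shows that regularity is typical among smooth potentials. We also need it to construct regular counterexamples.

\head{Lemma 2} Let $V^{ij}$ and $h$ be $C^\infty$ functions on $(0,\infty)$ with $h'>0$. For almost every $\varepsilon=(\varepsilon_{ij})_{i<j}$, the critical points of $U_\varepsilon=U+\sum_{i<j}\varepsilon_{ij}h(r_{ij})$ form at most countably many congruence classes.

\head{Proof} Congruence classes correspond to Gram matrices $\Gamma=[q^i\cdot q^j]$. These lie in the space of symmetric matrices with $\Gamma M\one=0$, on which the numbers $r_{ij}^2=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$ are linear coordinates. For $1\le k\le\min(n,N-1)$, the positive semidefinite matrices of rank $k$ in this space form a submanifold, which is one orbit of $GL(H)$. Let $\Sigma_k$ be its open subset where all $r_{ij}>0$.

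The map $\Gamma\mapsto(h(r_{ij}))_{i<j}$ embeds $\Sigma_k$ in $\R^{N(N-1)/2}$. On a submanifold of Euclidean space, the sum of a given smooth function and almost any linear function is a Morse function \cite[Ch.~1, \S7]{GP}. So for almost every $\varepsilon$, the function $U_\varepsilon$ has at most countably many critical points on each $\Sigma_k$. Every tangent vector to $\Sigma_k$ at the Gram matrix of $q$ is induced by a variation $Bq$, with $B$ a linear operator on $H$. Hence a critical configuration of rank $k$ gives a critical point on $\Sigma_k$.\done

\head{Proposition 2} Suppose that the dissipation condition fails. Then there is an admissible $C^\infty$ potential $V$ such that \eqref{red}, with $V^{ij}=V$ for all pairs, has a nonconstant periodic solution. There are also regular potentials $V^{ij}$ for which \eqref{red} has such a solution. These solutions do not flock in the mean.

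\head{Proof} \textit{Step 1: a linear oscillation.} We find $a,b\in H$ with $a\ne0$, and a self-adjoint operator $B$ on $H$, such that
\begin{equation}\label{B}
Ba=-Ab,\qquad Bb=Aa.
\end{equation}
If $\mathcal D$ is not rooted, take $0\ne a\in\ker A$, $b=0$ and $B=0$.

Otherwise $\mu_1=\mu_2=0$ or $\mu_1<0$. In the second case $\mu_{N-1}>0$, because $\mathrm{tr}\,S\ge0$. In both cases, suitably scaled eigenvectors of $S$ give linearly independent $a,b$ with $Q(a)+Q(b)=0$. Let \eqref{B} define a linear map $B_0$ from $\mathrm{span}\{a,b\}$ to $H$. Then
\[
\ip{b}{B_0a}=-Q(b)=Q(a)=\ip{a}{B_0b}.
\]
Consequently, if $\Pi$ is the orthogonal projection onto $\mathrm{span}\{a,b\}$, the operator $B=B_0\Pi+(B_0\Pi)^*-\Pi B_0\Pi$ is self-adjoint and extends $B_0$.

Take $\omega>0$ so large that $C=\omega^2I+\omega B$ is positive definite. By \eqref{B}, the function $y(t)=a\cos\omega t+b\sin\omega t$ solves $\ddot y+A\dot y+Cy=0$. Let $k_{ij}$ be the coefficients of $C$ given by Lemma 1.

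\textit{Step 2: realization by one potential.} Choose $s\in H$ with $s_{l+1}-s_l\in(1,5/4)$ for all $l$, and with all distances $\rho_{ij}=s_j-s_i$, $i<j$, distinct. Put
\[
\tau_{ij}=1\quad(j\ge i+2),\qquad\tau_{l,l+1}=1-l(N-l)<0 .
\]
Then $\sum_{i\le l<j}\tau_{ij}=0$ for $0\le l\le N$. Subtracting consecutive identities gives
\begin{equation}\label{stress}
\sum_{i<l}\tau_{il}-\sum_{j>l}\tau_{lj}=0,\qquad l=1,\dots,N.
\end{equation}
The sign of $\tau_{ij}$ is that of $\rho_{ij}-3/2$. We can therefore choose a smooth $f$, negative on $(0,3/2)$ and positive on $(3/2,\infty)$, such that $f'(3/2)>0$, $f(r)=-r^{-2}$ near $0$, $f=1$ near $\infty$, and
\[
f(r)=\tau_{ij}+k_{ij}(r-\rho_{ij})\quad\text{near each }\rho_{ij}.
\]
The potential $V(r)=\int_{3/2}^rf$ is admissible. Fix a unit vector $u\in\R^n$. By \eqref{stress},
\[
\nabla U\big((s+\xi)\otimes u\big)=(C\xi)\otimes u\quad\text{for all small }\xi\in H.
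\]
Hence $q(t)=(s+\eta y(t))\otimes u$ solves \eqref{red} for small $\eta>0$.

\textit{Step 3: regular potentials.} Take a bounded smooth $h$ with $0<h'\le1$, and $h'=1$ on $[1/2,2N]$. For small $\varepsilon$, each $f+\varepsilon_{ij}h'$ has exactly one zero, so the potentials $V^{ij}=V+\varepsilon_{ij}h+1$ are admissible. By Lemma 2 they are regular for some arbitrarily small $\varepsilon$. The gradient in Step 2 becomes $(C\xi+\beta_\varepsilon)\otimes u$, where $\beta_\varepsilon\in H$ is linear in $\varepsilon$ and independent of $\xi$. Thus $q(t)=(s-C^{-1}\beta_\varepsilon+\eta y(t))\otimes u$ is a nonconstant periodic solution when $\varepsilon$ and $\eta>0$ are small.\done

We can now determine the weights for which the conclusion of \cite[Theorem 1]{SWC} holds.

\head{Theorem 1} For any $N\ge3$, $n\ge1$ and weight matrix $W$, the following are equivalent.

(a) For all masses and all admissible potentials, every solution of \eqref{sys} flocks.

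(b) For all masses and every admissible $C^\infty$ potential common to all pairs, every solution of \eqref{sys} flocks in the mean.

(c) $\mathcal D$ is weakly connected, and all principal minors of $L+L^T$ of order at most $N-1$ are nonnegative.

(d) $\xi^TL\xi>0$ for every $\xi\in\R^N$ having both a positive and a negative entry.

\head{Proof} Call the vectors in (d) \textit{sign-changing}. A symmetric matrix is positive semidefinite exactly when all its principal minors are nonnegative. The condition on minors in (c) therefore says that $Q\ge0$ on all vectors with a zero entry.

The implication (a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). If $\mathcal D$ is not weakly connected, it is not rooted, and Proposition 2 contradicts (b). Suppose that $Q(\xi)<0$ for some $\xi$ with a zero entry. A small change of that entry makes $\xi$ sign-changing and keeps $Q(\xi)<0$. There are then positive masses with $\sum_im_i\xi_i=0$. For these masses $\mu_1<0$, and Proposition 2 again contradicts (b).

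(c)$\Rightarrow$(d). Let $\xi$ be sign-changing. Since $L\one=0$, the function
\[
t\mapsto Q(\xi-t\one)=Q(\xi)-t\,\delta^T\xi
\]
is affine. It is nonnegative at $t=\min_i\xi_i<0$ and at $t=\max_i\xi_i>0$, where $\xi-t\one$ has a zero entry. Hence $Q(\xi)\ge0$.

Suppose that $Q(\xi)=0$. The sign-changing vectors form an open set, so $\xi$ is a local minimum of $Q$ and $(L+L^T)\xi=0$. Then $Q(\eta)=Q(\xi+\eta)\ge0$ for all small $\eta$, so $L+L^T$ is positive semidefinite. As $Q(\one)=0$, we get $\delta=(L+L^T)\one=0$. Now \eqref{Q} and weak connectivity force $\xi$ to be constant, a contradiction.

(d)$\Rightarrow$(a). For any masses, every nonzero vector of $H$ is sign-changing. Hence $\mu_1>0$, and Proposition 1 applies.\done

\head{Remark 2} The proof and \eqref{Q} show that $W$ is balanced exactly when all principal minors of $L+L^T$, including the determinant, are nonnegative. If $W$ is balanced and weakly connected, then $Q>0$ on nonzero vectors with a zero entry, so all proper principal minors are strictly positive. Condition (c) thus survives every small perturbation of the weights, including the addition of weak arcs.

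\head{Remark 3} By Proposition 1, flocking persists under arbitrary measurable switching among finitely many weight matrices that satisfy (c).

\subsubsection{Prescribed Masses}

When the masses are known, more weight matrices become acceptable. A borderline case $\mu_1=0$ also appears, in which one direction of relative motion dissipates no energy. We handle it with a second Lyapunov function, obtained by reweighting the pair potentials.

\head{Theorem 2} Fix $N\ge3$, $n\ge1$, the masses and $W$. The following are equivalent.

(a) For all regular potentials, every solution of \eqref{sys} flocks.

(b) For all admissible $C^2$ potentials, every solution of \eqref{sys} flocks in the mean.

(c) The dissipation condition holds.

\noindent Under (c), the average in \eqref{mean} is $O(T^{-1/2})$ for each solution with admissible $C^2$ potentials. If $\mu_1>0$, every solution flocks for all admissible potentials.

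\head{Proof} By Proposition 2, each of (a) and (b) implies (c). Proposition 1 and its proof cover the case $\mu_1>0$. It remains to prove (a), (b) and the rate when $\mathcal D$ is rooted and $\mu_1=0<\mu_2$.

Let $\phi$ be a unit vector spanning $\ker S$, and put $g=A\phi$. Then $g\ne0$ by Lemma 1, and $\ip{\phi}{g}=0$. Define $\sigma(q)=\sum_im_i\phi_iq^i\in\R^n$, and decompose the relative velocity orthogonally as
\[
p=\phi\otimes a+\tilde p,\qquad a=\sigma(p).
\]
By \eqref{energy}, $\dot J\le-\mu_2|\tilde p|^2$. Thus every solution is cohesive, $p$ and $\dot p$ are bounded, and $\int_0^\infty|\tilde p|^2dt<\infty$.

Put $f^{ij}=(V^{ij})'(r_{ij})\,x^{ij}/r_{ij}$, and define the $C^1$ function
\[
\Psi(q)=\sum_{\substack{i<j\\ \phi_i\ne\phi_j}}\frac{g_i-g_j}{\phi_i-\phi_j}\,V^{ij}(r_{ij})
+\sum_{\substack{i<j\\ \phi_i=\phi_j}}(g_i-g_j)\,f^{ij}\cdot\sigma(q).
\]
A displacement $\phi\otimes b$ changes $x^{ij}$ by $(\phi_i-\phi_j)b$ and changes $\sigma(q)$ by $b$. Hence, for every $b\in\R^n$,
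\begin{equation}\label{key}
\ip{\nabla\Psi}{\phi\otimes b}=\sum_{i<j}(g_i-g_j)f^{ij}\cdot b=\ip{\nabla U}{g\otimes b}.
\end{equation}
Let $G=\Psi(q)+\ip{p}{g\otimes a}$. In the derivative of $G$ along \eqref{red}, the terms $\ip{\nabla\Psi}{\phi\otimes a}$ and $-\ip{\nabla U}{g\otimes a}$ cancel by \eqref{key}. Using $Ap=g\otimes a+A\tilde p$ and $\ip{\phi}{g}=0$, we obtain
\begin{equation}\label{G}
\dot G=-|g|^2\|a\|^2+\ip{\nabla\Psi}{\tilde p}-\ip{A\tilde p}{g\otimes a}+\ip{\tilde p}{g\otimes\dot a}.
\end{equation}
The function $G$ is bounded along the solution, and the last three terms are bounded by $K|\tilde p|$. By the Cauchy--Schwarz inequality,
\[
|g|^2\int_0^T\|a\|^2dt\le K+K\int_0^T|\tilde p|\,dt\le K(1+\sqrt T).
\]
This proves (b) and the rate.

Now let the potentials be regular. We use a standard argument on the critical values of a Lyapunov function, compare \cite{Benaim}. The $\omega$-limit set $\Lambda$ of the solution of \eqref{red} is compact and invariant. Since $J$ is constant on $\Lambda$, we have $\tilde p=0$ there. Along solutions in $\Lambda$, therefore, $G=\Psi$ and \eqref{G} reads
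\begin{equation}\label{onlimit}
\dot\Psi=-|g|^2|p|^2 .
\end{equation}
The function $\Psi$ is invariant under orthogonal maps of $\R^n$. So the set $Y$ of its values at critical points of $U$ is at most countable.

Suppose that the bounded function $\psi(t)=\Psi(q(t))$ has no limit. Choose $\ell\notin Y$ and $\eta>0$ with $\liminf\psi<\ell<\ell+\eta<\limsup\psi$. There are intervals $[t_k,t_k']$, with $t_k\to\infty$, on which $\psi\ge\ell$ and for which $\psi(t_k)=\ell$ and $\psi(t_k')=\ell+\eta$. Since $\psi$ is Lipschitz, their lengths are at least some $\tau>0$. A subsequence of the states at times $t_k$ converges. By continuous dependence, the solution in $\Lambda$ starting from the limit has $\Psi=\ell$ at time $0$ and $\Psi\ge\ell$ on $[0,\tau]$. By \eqref{onlimit} it has $p=0$ on $[0,\tau]$, and then $\nabla U=0$ by \eqref{red}. This gives $\ell\in Y$, a contradiction.

Hence $\Psi$ is constant on $\Lambda$. By \eqref{onlimit} and \eqref{red}, $p=0$ and $\nabla U=0$ on $\Lambda$. This proves (a).\done

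\subsubsection{Common Velocity}

For balanced weights the final velocity is $v^*(0)$ \cite[Theorem 2]{SWC}. In general there is a correction determined by the change of formation. The proof below adapts the convergence method of Haraux and Jendoubi \cite{HJ} and the saddle avoidance argument of Lee \textit{et al.} \cite{Lee}.

\head{Theorem 3} Let $\mu_1>0$, as is the case under condition (c) of Theorem 1, and let the potentials be admissible and real analytic. Then along every solution $q(t)$ converges to a critical point $q_\infty$ of $U$, and all velocities converge to
\[
v_f=v^*(0)-\frac1{\bar m}\sum_i\delta_i\big(q_\infty^i-q^i(0)\big).
\]
For almost every initial state, the Hessian of $U$ at $q_\infty$ is positive semidefinite.

\head{Proof} By Proposition 1, $p\to0$, $\nabla U\to0$, and $J$ decreases to a limit $J_\infty$. Put $E=J-J_\infty+\varepsilon\ip{p}{\nabla U}$. The Hessian of $U$ is bounded along the solution, so for small $\varepsilon>0$,
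\begin{equation}\label{E}
\dot E\le-\mu_1|p|^2+\varepsilon\big(K|p|^2+K|p||\nabla U|-|\nabla U|^2\big)\le-c\,(|p|+|\nabla U|)^2 .
\end{equation}
Since $E\to0$, we have $E\ge0$.

The \L ojasiewicz inequality \cite{Loj} states that an analytic $U$ satisfies $|U-U(q_0)|^\theta\le K|\nabla U|$ near each point $q_0$, for some $\theta\in[1/2,1)$. Cover the compact set of limit points of $q(t)$, on which $U=J_\infty$, by finitely many such neighborhoods, and take the largest exponent. We get $E^\theta\le K(|p|+|\nabla U|)$ for large $t$. By \eqref{E}, $-\frac{d}{dt}E^{1-\theta}\ge c|p|$ for large $t$ as long as $E>0$. If $E$ reaches zero, then $p=0$ afterwards. In either case $\int_0^\infty|p|\,dt<\infty$, so $q$ converges. Integrating \eqref{cm} gives the formula for $v_f$.

Let $q_0$ be a critical point whose Hessian $C$ has a negative eigenvalue. For the linearized system $\dot y=p$, $\dot p=-Ap-Cy$, put
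\[
E_0=\tfrac12|p|^2+\tfrac12\ip{y}{Cy}+\varepsilon\ip{p}{Cy}.
\]
As in \eqref{E}, $\dot E_0\le-c(|p|+|Cy|)^2$ for small $\varepsilon$. Since $C$ is self-adjoint, $|\ip{y}{Cy}|\le K|Cy|^2$, and so $\dot E_0\le-c|E_0|$. There are initial values with $E_0<0$, and the corresponding solutions grow exponentially. Thus the linearization has an eigenvalue with positive real part.

The time-one map $\Phi$ of \eqref{red} is a local diffeomorphism. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, $(q_0,0)$ has a neighborhood such that the points whose forward $\Phi$-orbits stay in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. An initial state converging to one of them is mapped by some iterate of $\Phi$ into one of the corresponding submanifolds. Preimages of null sets under local diffeomorphisms are null, which proves the last assertion.\done

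\subsubsection{Divergence Rate Analysis}

The counterexamples of Proposition 2 are bounded collinear motions. We now show that for $\mu_1<0$ the failure can be unbounded, and stable under changes of the initial state.

\head{Theorem 4} Let $n\ge2$ and $\mu_1<0$. There are constants $k_{ij}=k_{ji}>0$ and $\alpha>0$, and a nonempty open set of initial states, with the following property. For the admissible convex potentials $V^{ij}(r)=\frac12k_{ij}r^2+r^{-2}$, each solution starting in this set exists for all $t\ge0$ and satisfies
\[
\|x^i(t)-x^j(t)\|\ge e^{\alpha t},\qquad\|v^i(t)-v^j(t)\|\ge e^{\alpha t}\qquad\text{for all }i\ne j.
\]

\head{Proof} We first choose an orthonormal basis $\phi^1,\dots,\phi^{N-1}$ of $H$ such that $Q(\phi^1)<0$ and each $\phi^l$ has pairwise distinct entries. Start from an eigenbasis of $S$. The group $SO(H)$ is connected and acts transitively on the unit sphere, because $\dim H\ge2$. Hence each analytic function $O\mapsto(O\phi^l)_i-(O\phi^l)_j$, $i\ne j$, has a nowhere dense zero set, and a small rotation gives the required basis.

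Let $C_0\phi^l=c_l\phi^l$, where the $c_l>0$ are distinct. By Lemma 1, the coefficients of $C_0$ are positive if all $c_l$ are close to $1$. Let $k_{ij}$ be the coefficients of $\omega^2C_0$, with $\omega$ large. The linear system
\begin{equation}\label{lin}
\ddot y+A\dot y+\omega^2C_0y=0
\end{equation}
on $H$ has the complex solution $ze^{\omega\zeta t}$ exactly when $(\zeta^2+\omega^{-1}\zeta A+C_0)z=0$. For $\omega^{-1}=0$, this eigenvalue problem has the $2(N-1)$ simple eigenvalues $\pm\im\sqrt{c_l}$, with eigenvectors $\phi^l$. For large $\omega$ the eigenvalues remain simple, and the unit eigenvectors can be chosen close to the $\phi^l$. In particular they have distinct entries. Take the Hermitian product with $z$, divide by $\zeta$ and take real parts:
\[
\mathrm{Re}\,\zeta\,\Big(1+\frac{\ip{z}{C_0z}}{|\zeta|^2}\Big)=-\frac1\omega\ip{z}{Sz}.
\]
The right side is positive for $z$ close to $\phi^1$.

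Fix such an $\omega$. Let $\lambda$ be an eigenvalue of \eqref{lin} with the largest real part $\alpha>0$, and let $z$ be its eigenvector. Write \eqref{lin} on $H\otimes\R^n$ in first-order form as $\dot Z=\mathcal MZ$. Since $\mathcal M$ is diagonalizable over $\mathbb C$, we have $\|e^{t\mathcal M}\|\le K_0e^{\alpha t}$ for $t\ge0$. Identify a plane in $\R^n$ with $\mathbb C$. For any $\rho>0$, a large multiple of $q^j=z_je^{\lambda t}$ gives a solution $Z_0$ of the linear system in which all distances and relative speeds are at least $\rho e^{\alpha t}$.

For the stated potentials, \eqref{red} reads $\dot Z=\mathcal MZ+R(Z)$, where $|R(Z)|\le R_0$ whenever all $r_{ij}\ge1$. Let $|Z(0)-Z_0(0)|<1$. At $t=0$, and afterwards as long as all $r_{ij}\ge1$, variation of constants gives
\[
|Z(t)-Z_0(t)|\le K_0(1+R_0/\alpha)e^{\alpha t}.
\]
All distances and relative speeds of $Z$ are then at least $(\rho-K_1)e^{\alpha t}$, where $K_1$ does not depend on $\rho$. Take $\rho=K_1+2$. By continuity no distance can fall to $1$, and the estimate excludes blow-up in finite time. So the bounds hold for all $t\ge0$.\done

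\subsection{Modified Control Law}

Suppose now that the masses and weights cannot be changed, but each agent may multiply its potential force by a constant gain $\gamma_i>0$:
\begin{equation}\label{gain}
\dot x^i=v^i,\qquad m_i\dot v^i=-\sum_jw_{ij}(v^i-v^j)-\gamma_i\nabla_{x^i}V^i .
\end{equation}
The gains are computed once from the masses and weights, and no further measurements are needed. We build them from the two diagonal scalings commonly used for consensus on directed graphs \cite{ZLQ}.

\head{Theorem 5} Fix $N\ge3$, $n\ge1$, the masses and $W$. There exist gains $\gamma_i>0$ such that every solution of \eqref{gain} flocks for all admissible potentials if and only if $\mathcal D$ is rooted.

\head{Proof} Division by $\gamma_i$ turns \eqref{gain} into \eqref{sys} with masses $m_i'=m_i/\gamma_i$ and weights $w_{ij}/\gamma_i$. The graph is unchanged, so necessity follows from Proposition 2.

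The new Laplacian is $L'=\mathrm{diag}(m')B$, where $B=M^{-1}L$ is itself a Laplacian on $\mathcal D$. The positive vector $m'$ is at our disposal. By Proposition 1, it suffices to choose it so that $\xi^TL'\xi>0$ for all $\xi\ne0$ with $\sum_im_i'\xi_i=0$.

Let $R$ be the set of roots and $F$ its complement, which may be empty. Apply (G2) and (G3) of the Appendix to $B$, obtaining positive vectors $\pi$ and $d$ with $\pi^T\one=1$. Put $m'=(\pi,\varepsilon d)$. Given $\xi$ as above, let
\[
\kappa=\pi^T\xi_R=-\varepsilon\,d^T\xi_F,\qquad\eta=\xi_R-\kappa\one .
\]
Then $\pi^T\eta=0$. The matrix $\mathrm{diag}(\pi)B_{RR}$ is the Laplacian of a balanced, strongly connected graph. By \eqref{Q}, its quadratic form is unchanged by adding constants and is positive definite on $\{\pi^T\eta=0\}$. Using $B\xi=B(\xi-\kappa\one)$, we obtain
\begin{align*}
\xi^TL'\xi&=\eta^T\mathrm{diag}(\pi)B_{RR}\,\eta+\varepsilon\,\xi_F^T\mathrm{diag}(d)\big(B_{FR}\eta+B_{FF}(\xi_F-\kappa\one)\big)\\
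&\ge c\|\eta\|^2+\varepsilon(c-K\varepsilon)\|\xi_F\|^2-K\varepsilon\|\eta\|\,\|\xi_F\|,
\end{align*}
with $c$ and $K$ independent of $\varepsilon$ and $\xi$. For small $\varepsilon>0$ this is positive unless $\eta=0$ and $\xi_F=0$. In that case $\kappa=0$, and so $\xi=0$.\done

\section{Examples}

We illustrate the theorems by four examples, each of which can be checked by hand.

\head{Example 1} (Directed cycle) Let $N=3$, with positive weights $w_{12}=a$, $w_{23}=b$, $w_{31}=c$ and no other arcs. Weight balance requires $a=b=c$. The principal minors of order two of $L+L^T$ are $a(4b-a)$, $b(4c-b)$ and $c(4a-c)$. By Theorem 1, flocking holds for all masses and admissible potentials exactly when
\[
a\le4b,\qquad b\le4c,\qquad c\le4a.
\]

\head{Example 2} (Star) Let $w_{i1}=m_i$ for $i\ge2$, with no other arcs. On $H$ we have $Q(\xi)=\sum_im_i\xi_i(\xi_i-\xi_1)=|\xi|^2$. Thus $\mu_1=1$ and every solution flocks, although the graph is neither balanced nor strongly connected.

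\head{Example 3} (Permanent rotation) Strong connectivity is not enough, even for identical agents with a potential of the type proposed in \cite{SWC}. Take $N=3$, $n=2$, $m_i=181$, and
\[
V^{ij}(r)=250\ln r^2+\frac{200}{r^2},\qquad w_{12}=57,\quad w_{21}=3,\quad w_{13}=11,\quad w_{31}=1,
\]
with $w_{23}=w_{32}=0$. In $\R^2=\mathbb C$, let $z_1=(57+49\im)/181$, $z_2=z_1+1$ and $z_3=z_1-2-\im$. For the pairs $12$, $13$, $23$ the squared distances are $1$, $5$, $10$, and the values of $V'(r)/r$ are $100$, $84$, $46$. The motion $x^j=z_je^{\im t}$ solves \eqref{sys}, because
\begin{align*}
-(100+57\im)+(84+11\im)(2+\im)&=57+49\im=181z_1,\\
(100+3\im)+46(3+\im)&=238+49\im=181z_2,\\
-(84+\im)(2+\im)-46(3+\im)&=-305-132\im=181z_3 .
\end{align*}
The triangle rotates forever. The gains $\gamma=(1,1/19,1/11)$ make the weights $w_{ij}/\gamma_i$ symmetric and restore flocking.

\head{Example 4} (Gains cannot be replaced by new weights) Let $\mathcal D$ be the rooted path $4\to3\to2\to1$, and put $y^l=4^{-l}e^{2\pi\im l/5}\in\R^2$ for $l=1,\dots,4$. The origin is interior to the convex hull of these points, so there are masses with $\sum_lm_ly^l=0$. Since $\cos(2\pi/5)>1/4$, we have $y^{l+1}\cdot(y^{l+1}-y^l)<0$. For any positive weights on the three arcs,
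\[
\ip{y}{Sy}=\sum_{l=1}^3w_{l+1,l}\;y^{l+1}\cdot(y^{l+1}-y^l)<0,
\]
and so $\mu_1<0$. With these masses, no weights on $\mathcal D$ make \eqref{sys} flock for all admissible potentials. By Theorem 5, the law \eqref{gain} does so for every choice of positive weights, with suitable gains.

\section{Conclusions}

For the control law of \cite{SWC} with a complete position graph, weight balance can be replaced by nonnegativity of the proper principal minors of $L+L^T$. Together with weak connectivity, this is exactly what flocking for all masses and admissible potentials requires. For prescribed masses and regular potentials the dissipation condition plays the same role, and with constant gains the requirement reduces to a rooted graph.

One point is left open. For prescribed masses with a rooted graph and $\mu_1=0<\mu_2$, and $C^2$ potentials with uncountably many equilibrium shapes, we have proved flocking only in the mean. This case does not arise in Theorem 1.

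\section{Appendix: Facts from Graph Theory}

A directed graph is \textit{weakly connected} if it is connected when directions are ignored, and \textit{strongly connected} if every vertex can be reached from every other along a directed path. A \textit{root} is a vertex that can be reached from all vertices. In a rooted graph, the set $R$ of roots induces a strongly connected subgraph, and no arc leaves $R$. With $F$ the complement of $R$, any Laplacian $B$ with positive weights on the arcs therefore has the form
\[
B=\begin{pmatrix}B_{RR}&0\\ B_{FR}&B_{FF}\end{pmatrix}.
\]
We use the following standard results.

(G1) The kernel of the Laplacian of a weighted directed graph equals $\R\one$ if and only if the graph is rooted \cite{RB}.

(G2) The Laplacian $B_{RR}$ of a strongly connected graph has a left null vector $\pi$ with positive entries. This follows from the Perron--Frobenius theorem \cite[Ch.~2]{BP}.

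(G3) In a rooted graph with $F\ne\emptyset$, the block $B_{FF}$ is a nonsingular M-matrix, since it is diagonally dominant and each vertex of $F$ has a path to $R$. Hence there is a positive vector $d$ such that $\mathrm{diag}(d)B_{FF}+B_{FF}^T\mathrm{diag}(d)$ is positive definite \cite[Ch.~6, Theorem 2.3]{BP}.

\end{document}
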